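# Finite Multi-Leader-Common-Follower Potential Games: Worst-Case Rates of the Pessimistic Regularization

Claude

*Autonomous unpublished manuscript*

Viscosity solutions of a weighted potential game with $k$ pessimistic leaders and a common follower are obtained by granting the follower a tolerance $\varepsilon$ and letting $\varepsilon$ tend to zero. We ask how the speed of this process depends on the number of leaders. Suppose that the strategy sets are fixed polytopes, the follower's having at most $m$ vertices, that the follower's payoff is affine in each player's variable, and that the potential is Lipschitz. This covers finite games in mixed strategies. We prove that the regularized value converges at a Hölder rate whose exponent depends only on $k$ and $m$. The worst case is exactly $\varepsilon^{1/2}$ for $k=1$ and exactly $\varepsilon^{1/(k+1)}$ for $m=2$. For $m\ge3$ the worst exponent is $1/(\theta+1)$, where $\theta=k^{(1+o(1))k(m-2)}$ as $k\to\infty$, uniformly in $m$. If the leaders' sets are only compact and convex, no uniform rate exists, even for $k=m=2$.

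*Keywords:* Two-stage game, weighted potential, pessimistic viscosity solution, rate of convergence, multi-affine polynomial, Hankel determinant.

*2020 Mathematics Subject Classification:* 91A65, 91A14, 90C31, 14P10.

## 1. Introduction

This paper concerns Multi-Leader-Common-Follower games (CF games), in which $k$ leaders move simultaneously and a single follower then replies optimally. Pessimistic leaders evaluate a strategy profile at the worst optimal reply, and the resulting game may have no equilibrium. For weighted potential CF games, a class extending that of Kulkarni and Shanbhag [8], Lignola and Morgan [10] replace optimal replies by $\varepsilon$-optimal ones. They show that the regularized potential has a minimum $v(\varepsilon)$ which tends to the security value $v$, and they define viscosity solutions through limits of the minimum points.

No general rate is given in [10]. In its Example 3.10, where the follower reacts to only one leader, the error is $2\sqrt\varepsilon$. In its Example 3.11 the follower reacts to the product of two leaders' variables. Both are mixed extensions of finite games, and they suggest a question: *how much can the presence of several independent leaders slow down the regularization?*

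To our knowledge, this question has not been considered. The closest results are of three kinds:

- ▷ For one leader, convergence of regularized pessimistic problems is studied in [9]. Gan, Han, Wu and Xu [4] obtain a linear rate for bimatrix games with pure replies and a positive inducibility gap.
- ▷ For polynomial data, effective Łojasiewicz inequalities give Hölder exponents which deteriorate exponentially with the number of variables, and this is unavoidable in general [7]. The standard examples iterate powers of a single variable, which do not occur in the payoffs of a finite game.
- ▷ Basu and Perrucci [1] show that the zero set of one multi-affine polynomial has a number of components bounded in terms of the degree alone, and that this fails for three polynomials.

In Section 2 we define a number $\theta(k,m)$ such that $1/(\theta(k,m)+1)$ is the worst Hölder exponent of $v(\varepsilon)-v$ over polyhedral multi-affine games with $k$ leaders and $m$ follower actions. In Section 3 we prove
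$$\theta(k,m)\le k^{(k+1)(m-2)+1},$$
whatever the numbers of actions of the leaders and without any nondegeneracy assumption.

Section 4 contains the lower bounds. A chain of monomials gives $\theta(k,m)\ge k^{m-1}$, so the upper bound is exact when $k=1$ or $m=2$. Since a reply of the follower is enforced by only $m-1$ inequalities of degree $k$, one might expect $k^{m-1}$ to be the right order in general. Our main result shows that the truth is instead close to the upper bound: for all large $k$ and all $m\ge3$,
$$\Big(\frac{k}{8\ln k}\Big)^{k(m-2)}\le\theta(k,m)\le(3k)^{k(m-2)}.$$
A third action of the follower therefore turns linear growth in $k$ into superexponential growth. For instance, with thirty leaders the error is always $O(\varepsilon^{1/31})$ if the follower has two actions. If he has three, it can be of order $\varepsilon^{1/(\nu+1)}$ with $\nu>10^{13}$, even when each leader has only two actions.

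We also obtain the same logarithmic asymptotics for the leaders' incentive to deviate, and we show that polyhedrality cannot be dropped when $k\ge2$. The exact value of $\theta(k,m)$ for $k\ge2$ and $m\ge3$ is not determined here.

## 2. Setting and preliminary results

Let $k\ge1$ and $m\ge2$. Leader $i$ chooses $x_i$ in a nonempty compact convex subset $H_i$ of a Euclidean space, and $H=\prod_iH_i$. Knowing $\boldsymbol x=(x_1,\dots,x_k)$, the follower minimizes $F(\boldsymbol x,\cdot)$ over a fixed set $Y$. Leader $i$ minimizes $L_i(\boldsymbol x,y)$.

A polynomial is called *multi-affine* if it is affine in the vector variable of each player when the other variables are fixed. We write $|\cdot|$ for the $\ell^1$ norm and $\|\cdot\|$ for the Euclidean norm. The letters $c,C$ denote positive constants which may depend on the game and change from line to line. The notation $f\asymp g$ means that $cg\le f\le Cg$ for small values of the parameter.

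**Definition 2.1.** A CF game is *of type $(k,m)$* if:

(A₁) $Y$ is a polytope with at most $m$ vertices and $F$ is multi-affine in $(x_1,\dots,x_k,y)$;

(A₂) $L_i(\boldsymbol x,y)=\beta_i\Pi(\boldsymbol x,y)+\Psi_i(\boldsymbol x_{-i})$ for every $i$, where $\beta_i>0$ and $\Pi$ is Lipschitz on $H\times Y$.

It is *polyhedral* if every $H_i$ is a polytope. It is *finite* if all strategy sets are simplices and all payoffs are multi-affine, that is, if it is the mixed extension of a game with finitely many actions.

The decomposition in (A₂) is the weighted potential property [10, Proposition 3.6]. For $\varepsilon\ge0$, put
$$\mathcal M^\varepsilon(\boldsymbol x)=\{y\in Y: F(\boldsymbol x,y)\le\min_YF(\boldsymbol x,\cdot)+\varepsilon\},$$
$$\mathscr P^\varepsilon(\boldsymbol x)=\max_{y\in\mathcal M^\varepsilon(\boldsymbol x)}\Pi(\boldsymbol x,y),\qquad v(\varepsilon)=\inf_H\mathscr P^\varepsilon.$$
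For $\varepsilon=0$ we write $\mathcal M$, $\mathscr P$ and $v$. Clearly $v(\varepsilon)\ge v$.

Since $\mathcal M$ has closed graph and $Y$ is compact, $\mathscr P$ is upper semicontinuous. For $\varepsilon>0$, the set $\mathcal M^\varepsilon(\boldsymbol x)$ is the closure of the set defined by the strict inequality. Hence $\mathscr P^\varepsilon$ is lower semicontinuous and has minimum points (compare [10, Theorem 3.13]). These are the *$\varepsilon$-pessimistic solutions*.

Following [10, Definition 3.12], $\bar{\boldsymbol x}$ is a *pessimistic viscosity solution* if, for every sequence $\varepsilon_n\downarrow0$, it is a cluster point of some sequence of $\varepsilon_n$-pessimistic solutions and $v(\varepsilon_n)\to v$.

In the unregularized game, the pessimistic payoff of leader $i$ is $\beta_i\mathscr P+\Psi_i$. The largest gain from a unilateral deviation at $\boldsymbol x$, or *regret*, is therefore
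$$\mathscr R(\boldsymbol x)=\max_i\ \beta_i\Big[\mathscr P(\boldsymbol x)-\inf_{x_i'\in H_i}\mathscr P(x_i',\boldsymbol x_{-i})\Big].$$
As $\mathscr P\le\mathscr P^\varepsilon$, every $\varepsilon$-pessimistic solution $\boldsymbol x^\varepsilon$ satisfies
$$\mathscr R(\boldsymbol x^\varepsilon)\le(\max_i\beta_i)\,(v(\varepsilon)-v).\tag{1}$$

The next example, modelled on [10, Examples 3.10 and 3.11], shows that the number of leaders affects the rate.

**Example 2.2.** Let $H_i=Y=[0,1]$, $F=x_1\cdots x_k\,y$ and $L_i=\Pi=x_1+\dots+x_k+y$. Then $v=0$ and
$$\mathscr P^\varepsilon(\boldsymbol x)=x_1+\dots+x_k+\frac{\varepsilon}{\max(\varepsilon,x_1\cdots x_k)}.$$
The arithmetic-geometric mean inequality gives $v(\varepsilon)=(k+1)\varepsilon^{1/(k+1)}$ for small $\varepsilon$. □

**Definition 2.3.** We denote by $\theta(k,m)$ the infimum of the numbers $\theta\ge0$ such that every polyhedral game of type $(k,m)$ satisfies
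$$v(\varepsilon)-v=O\big(\varepsilon^{1/(\theta+1)}\big)\quad\text{as }\varepsilon\downarrow0.$$

We shall use three classical facts. The degree of a complex algebraic set means the sum of the degrees of all its irreducible components.

**Proposition 2.4.**

1. *If $V\subseteq\mathbb C^p$ is the common zero set of polynomials of degrees at most $d_1,\dots,d_s$, with $d_j\ge1$, then $\deg V\le d_1\cdots d_s$.*
2. *The image of an algebraic set $V$ under a linear map is constructible, and its Zariski closure has degree at most $\deg V$.*
3. *A polynomial on a complex affine space has finitely many critical values.*

**Proof.** The degree estimates in (1) and (2) are in [6], and constructibility is Chevalley's theorem. Point (3) holds because the polynomial is constant on each irreducible component of its critical set. □

## 3. Upper bounds for the regularization error

We first bound the error in terms of the margin by which the leaders can make the follower prefer a given reply.

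**Lemma 3.1.** *For every game of type $(k,m)$ there exist multi-affine functions $g_1,\dots,g_{m-1}$ on $H$ and a point $\bar{\boldsymbol x}$ in the closure of $\{\boldsymbol x\in H:G(\boldsymbol x)>0\}$, where $G=\min_jg_j$, such that*
$$\mathscr P^\varepsilon(\boldsymbol x)\le v+C\Big(|\boldsymbol x-\bar{\boldsymbol x}|+\frac{\varepsilon}{G(\boldsymbol x)}\Big)\quad\text{whenever }G(\boldsymbol x)>0.\tag{2}$$

**Proof.** Let $y^1,y^2,\dots$ be the vertices of $Y$ and put $F_a=F(\cdot,y^a)$. Call $a$ and $b$ equivalent if $F_a=F_b$ on $H$. Let $U$ be the set of points of $H$ at which $F_a\ne F_b$ for all inequivalent $a,b$. Since $H$ is convex and the $F_a$ are polynomials, $U$ is dense in $H$. Upper semicontinuity of $\mathscr P$ then gives $\inf_U\mathscr P=v$.

Choose $\boldsymbol x_n\in U$ with $\mathscr P(\boldsymbol x_n)\to v$. The indices minimizing $F_a(\boldsymbol x_n)$ form a single equivalence class. Passing to a subsequence, we may assume that this class $A$ is independent of $n$ and that $\boldsymbol x_n\to\bar{\boldsymbol x}$. Put
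$$Y_A=\operatorname{conv}\{y^a:a\in A\},\qquad\varphi(\boldsymbol x)=\max_{y\in Y_A}\Pi(\boldsymbol x,y).$$
The function $\varphi$ is Lipschitz and $\mathcal M(\boldsymbol x_n)=Y_A$, so $\varphi(\bar{\boldsymbol x})=v$.

Fix $a\in A$. Take as the $g_j$ the functions $F_b-F_a$ with $b\notin A$, completing the list with the constant $1$ if necessary. Then $G(\boldsymbol x_n)>0$ for all $n$.

Let $G(\boldsymbol x)>0$, and write $y\in\mathcal M^\varepsilon(\boldsymbol x)$ as a convex combination $\sum_b\lambda_by^b$. The follower's optimal value is $F_a(\boldsymbol x)$, so
$$G(\boldsymbol x)\sum_{b\notin A}\lambda_b\le F(\boldsymbol x,y)-F_a(\boldsymbol x)\le\varepsilon.$$
Thus $y$ lies within $C\varepsilon/G(\boldsymbol x)$ of $Y_A$, and $\Pi(\boldsymbol x,y)\le\varphi(\boldsymbol x)+C\varepsilon/G(\boldsymbol x)$. This gives (2). □

The best margin available near $\bar{\boldsymbol x}$ is a team-maxmin value in the sense of [13]. To estimate it, we reduce supports by the Shapley–Snow argument [12], as Hansen, Hansen, Miltersen and Sørensen [5] do for minmax values. We then make a Bézout-type count, in the spirit of the count of totally mixed equilibria in [11].

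**Proposition 3.2.** *Let the $H_i$ be polytopes, let $g_1,\dots,g_r$ be multi-affine, and put $G=\min_jg_j$. Let $\bar{\boldsymbol x}$ be in the closure of $\{\boldsymbol x\in H:G(\boldsymbol x)>0\}$. Then, for small $t>0$,*
$$\gamma(t):=\max_{(1-t)\bar{\boldsymbol x}+tH}G\ \ge\ c\,t^N,\qquad N=k^{(k+1)(r-1)+1}.$$

**Proof.** Near $\bar{\boldsymbol x}$, the polytope $H$ coincides with a cone with apex $\bar{\boldsymbol x}$. Hence $(1-t)\bar{\boldsymbol x}+tH$ is a neighbourhood of $\bar{\boldsymbol x}$ in $H$, and $\gamma(t)>0$ for $0<t\le1$.

*Step 1: small supports.* Fix $t\in(0,1]$. Denoting the vertices of $H_i$ by $h_{ia}$, write
$$x_i=(1-t)\bar x_i+\sum_as_{ia}h_{ia},\qquad s_{ia}\ge0,\qquad\sum_as_{ia}=t.$$
Among the arrays $s$ maximizing $G$, choose one with the fewest positive entries. We claim that each $s_i=(s_{ia})_a$ has at most $r$ positive entries.

Otherwise, the directions which have zero sum and are supported on the positive entries of $s_i$ form a space of dimension at least $r$. Each $g_j$ is affine in $s_i$. Imposing $r-1$ linear conditions, we find a nonzero direction along which all the $g_j$ change at the same rate. Both orientations are feasible, so this rate is zero by maximality. Moving until an entry vanishes contradicts the choice of $s$.

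*Step 2: optimality conditions.* Keep the zero entries of $s$ fixed. For each $i$, eliminate one positive entry using $\sum_as_{ia}=t$. The remaining entries form a vector $\xi$ of dimension at most $k(r-1)$. Each $x_i$ is affine in $(t,\xi)$, so each $g_j$ becomes a polynomial $g_j(t,\xi)$ of total degree at most $k$.

Let $J$ be the set of indices attaining the minimum at the chosen point. No direction in $\xi$ gives a positive derivative to all $g_j$ with $j\in J$. Hence zero is a convex combination of their gradients, and $w=\gamma(t)$ occurs in a solution of
$$g_j(t,\xi)=w\ \ (j\in J),\qquad\sum_{j\in J}\lambda_j\nabla_\xi g_j(t,\xi)=0,\qquad\sum_{j\in J}\lambda_j=1.\tag{3}$$
As $t$ varies, only finitely many systems (3) arise.

*Step 3: elimination.* Let $V$ be the set of complex solutions $(t,w,\xi,\lambda)$ of one such system. Besides one linear equation, (3) has at most $r+k(r-1)=(k+1)(r-1)+1$ equations, each of degree at most $k$. Thus $\deg V\le N$.

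For fixed $t\in\mathbb C$, system (3) says that $w$ is a critical value of the polynomial $(\xi,\lambda)\mapsto\sum_j\lambda_jg_j(t,\xi)$ on the affine space $\sum_j\lambda_j=1$. By Proposition 2.4, the image of $V$ in the $(t,w)$-plane is therefore a constructible set with finitely many points over each $t$. Its closure is a finite union of curves and points, of total degree at most $N$. Covering each isolated point by a line, we obtain a nonzero polynomial $R(t,w)$ of degree at most $N$ which vanishes on the image.

Divide $R$ by the largest possible power of $w$. It still vanishes at the points of the image with $w\ne0$, and now $R(\cdot,0)$ is a nonzero polynomial of degree at most $N$. For the small $t>0$ which lead to this system, we get
$$c\,t^N\le|R(t,0)|=|R(t,0)-R(t,\gamma(t))|\le C\gamma(t).$$
Since there are finitely many systems, the proof is complete. □

**Theorem 3.3.** *Consider a polyhedral game of type $(k,m)$ and let $N=k^{(k+1)(m-2)+1}$. For small $\varepsilon>0$ and every $\varepsilon$-pessimistic solution $\boldsymbol x^\varepsilon$,*
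$$v(\varepsilon)-v\le C\varepsilon^{1/(N+1)},\qquad\mathscr R(\boldsymbol x^\varepsilon)\le C\varepsilon^{1/(N+1)}.$$
*If $k=1$, polyhedrality of $H_1$ is not needed.*

**Proof.** Lemma 3.1 and Proposition 3.2, with $r=m-1$, give $v(\varepsilon)-v\le C(t+\varepsilon t^{-N})$ for small $t>0$. Take $t=\varepsilon^{1/(N+1)}$ and use (1).

If $k=1$, then $N=1$, $G$ is concave and $G(\bar{\boldsymbol x})\ge0$. For any $\boldsymbol x'\in H$ with $G(\boldsymbol x')>0$ we have $G((1-t)\bar{\boldsymbol x}+t\boldsymbol x')\ge tG(\boldsymbol x')$, which replaces Proposition 3.2. □

## 4. Slowly converging games and the worst-case exponent

Put $\Delta_d=\{u\in\mathbb R^d_+:|u|\le1\}$, the set of mixed strategies over $d+1$ actions. Let each $H_i$ be such a simplex, let $g=(g_1,\dots,g_{m-1})$ be multi-affine on $H$, and put $G=\min_jg_j$. We denote by $\Gamma(g)$ the finite game of type $(k,m)$ given by
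$$Y=\Delta_{m-1},\qquad F(\boldsymbol x,y)=\sum_jy_jg_j(\boldsymbol x),\qquad L_i(\boldsymbol x,y)=\Pi(\boldsymbol x,y)=|\boldsymbol x|+|y|.$$
All leaders have the same linear payoff.

**Definition 4.1.** The system $g$ has *order* $\nu\ge1$ if:

(O₁) $G(\boldsymbol x)\le C|\boldsymbol x|^\nu$ on $H$;

(O₂) for every small $t>0$ there is $\boldsymbol x\in H$ with $|\boldsymbol x|\le Ct$ and $G(\boldsymbol x)\ge ct^\nu$.

By compactness, it suffices to check (O₁) near the origin. The order does not change if we add leaders on whom $g$ does not depend.

**Proposition 4.2.** *Let $g$ have order $\nu$. Then $\Gamma(g)$ has $v=0$, the origin is its only pessimistic viscosity solution, and all its $\varepsilon$-pessimistic solutions satisfy*
$$v(\varepsilon)\asymp|\boldsymbol x^\varepsilon|\asymp\varepsilon^{1/(\nu+1)}.$$
*If moreover $g=x_{k,1}\,g'(\boldsymbol x_{-k})$, where $x_{k,1}$ is the first coordinate of $x_k$ and $\min_jg'_j\le C|\boldsymbol x|^{\nu-1}$, then also $\mathscr R(\boldsymbol x^\varepsilon)\asymp\varepsilon^{1/(\nu+1)}$.*

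**Proof.** If $G(\boldsymbol x)\le0$, some vertex with $|y|=1$ is optimal for the follower. If $G(\boldsymbol x)>0$, his only optimal reply is $y=0$, and the largest value of $|y|$ on $\mathcal M^\varepsilon(\boldsymbol x)$ is $\min(1,\varepsilon/G(\boldsymbol x))$. Hence
$$\mathscr P(\boldsymbol x)=\begin{cases}|\boldsymbol x|&\text{if }G(\boldsymbol x)>0,\\|\boldsymbol x|+1&\text{otherwise,}\end{cases}\qquad\mathscr P^\varepsilon(\boldsymbol x)=|\boldsymbol x|+\frac{\varepsilon}{\max(\varepsilon,G(\boldsymbol x))}.\tag{4}$$

Put $\delta=\varepsilon^{1/(\nu+1)}$. Condition (O₂) gives $v=0$ and, with $t=\delta$, also $v(\varepsilon)\le C\delta$. When this bound is less than $1$, formula (4) implies
$$|\boldsymbol x^\varepsilon|\le v(\varepsilon)\le C\delta,\qquad G(\boldsymbol x^\varepsilon)\ge\frac{\varepsilon}{C\delta}=c\,\delta^\nu.\tag{5}$$
By (O₁), $|\boldsymbol x^\varepsilon|\ge c\delta$. This proves the estimates. As all $\varepsilon$-pessimistic solutions tend to the origin and $v(\varepsilon)\to0$, the origin is the only viscosity solution.

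Under the additional assumption, (5) gives $x^\varepsilon_{k,1}\ge c\delta$. Leader $k$ can replace this coordinate by any smaller positive number while keeping $G>0$. By (4), $\mathscr R(\boldsymbol x^\varepsilon)\ge c\delta$, and (1) gives the opposite inequality. □

The first family of examples is a multi-affine version of the classical chain of powers (see [7]).

**Example 4.3.** Let $r=m-1$, $H_i=\Delta_r$ and $S_j=\sum_ix_{i,j}$. Define
$$g_j=\prod_{i=1}^kx_{i,j}-S_{j+1}\quad(j<r),\qquad g_r=\prod_{i=1}^kx_{i,r}.$$
If $G>0$, then $S_{j+1}<S_j^k$ for $j<r$, so $G\le S_r^k\le|\boldsymbol x|^{k^r}$. Conversely, take $x_{i,j}=a_j$, where $a_1=t$ and $a_{j+1}=a_j^k/(2k)$. Then $g_j\ge a_j^k/2\ge ct^{k^r}$ for all $j$. Thus $g$ has order $k^{m-1}$. □

Each link of this chain uses one action of the follower. To do better, we construct a long chain of multi-affine equations and then enforce all of them with only $m-1$ inequalities. The chain comes from Hankel determinants of moments, which are classically known to be multi-affine in the masses.

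Fix $n\ge2$. For $u\in\mathbb R^n$ and $j\ge0$, put
$$\mu_j(u)=\sum_{s=1}^ns^ju_s,\qquad D_j(u)=\det\big(\mu_{i+i'}(u)\big)_{0\le i,i'\le j}.$$
By Vandermonde's formula, $\mu_0,\dots,\mu_{n-1}$ are linear coordinates on $\mathbb R^n$. Define $E:\mathbb R^n\to\mathbb R^{n-1}$ by
$$E_j=\mu_{j-1}-D_j,\qquad j=1,\dots,n-1.$$

**Lemma 4.4.** *Each $E_j$ is affine in each $u_s$, vanishes at $0$ and has linear part $\mu_{j-1}$. If $u(\tau)$ is an analytic arc with $u(0)=0$ and $E(u(\tau))\equiv0$, then the orders of vanishing at $\tau=0$ satisfy*
$$\operatorname{ord}\mu_0(u(\tau))=n!\,\operatorname{ord}\mu_{n-1}(u(\tau)).$$

**Proof.** The matrix defining $D_j$ is $\sum_su_sw_sw_s^{\mathsf T}$, where $w_s=(1,s,\dots,s^j)^{\mathsf T}$. Each $u_s$ multiplies a matrix of rank one, so $D_j$ is affine in $u_s$. For $j\ge1$ it is homogeneous of degree $j+1\ge2$. This proves the first assertion.

For a permutation $\pi$ of $\{0,\dots,j\}$, the numbers $i+\pi(i)$ have mean $j$. Either they all equal $j$, which determines $\pi$, or one of them is less than $j$. Expanding the determinant, we obtain
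$$D_j=\pm\mu_j^{j+1}+\sum_{i<j}\mu_iR_{j,i},$$
where the polynomials $R_{j,i}$ vanish at $0$. Along the arc, therefore,
$$\mu_{j-1}-\sum_{i<j}\mu_iR_{j,i}=\pm\mu_j^{j+1}\qquad(1\le j\le n-1).\tag{6}$$

Let $o_j\in\{1,2,\dots,\infty\}$ be the order of $\mu_j(u(\tau))$. We prove $o_{j-1}=(j+1)o_j$ by induction on $j$. The cases already proved give $o_i\ge o_{j-1}$ for all $i<j$, and this is trivial when $j=1$. The left side of (6) then has order exactly $o_{j-1}$, which proves the claim. Consequently $o_0=2\cdot3\cdots n\cdot o_{n-1}$. □

We would like to enforce $E=0$ through the penalty $\|E\|^2$, but this function is not multi-affine. Copying every variable to a new player, a standard way to obtain multi-affine equations (compare [2]), would use half of the leaders and lose a factor $2$ in $\ln\theta$. We instead let one row of leaders act as a parity check for $\ell$ other rows, so that each row can be read from two disjoint sets of leaders. This device is familiar from codes for private information retrieval [3]. The remaining squares are removed on the subspace where the variables sum to zero, by the quadratic Newton identity, which is also used in [1, Example 2.2].

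**Theorem 4.5.** *Let $m\ge3$, $n\ge2$, $\ell\ge1$ and $k\ge n(\ell+1)$. On $H=(\Delta_{m-2})^k$ there is a multi-affine system $g=(g_1,\dots,g_{m-1})$ of order*
$$\nu=2\,(n!)^{\ell(m-2)}.$$

**Proof.** We may assume $k=n(\ell+1)$. Put $d=m-2$, $B=\ell d$ and $\rho=(n!)^B$. We first give each leader $i$ an unrestricted variable $z_i=(z_i^1,\dots,z_i^d)\in\mathbb R^d$, and work near $z=0$.

*Step 1: a curve of high contact.* Label the leaders by pairs $i=(a,s)$, with row $a\in\{0,\dots,\ell\}$ and column $s\in\{1,\dots,n\}$. For $h=1,\dots,d$, define vectors of $\mathbb R^n$ by
$$Z_a^h=\big(z^h_{(a,s)}\big)_{s=1}^n,\qquad\sigma^h=\sum_{a=0}^\ell Z_a^h,$$
and let $\sigma=(\sigma^1,\dots,\sigma^d)$. List the $B$ vectors $Z_a^h$ with $a\ge1$, in any order, as $u^1,\dots,u^B$. Introduce the linear forms
$$\tau=\mu_{n-1}(u^1),\qquad\kappa_b=\mu_{n-1}(u^{b+1})-\mu_0(u^b)\quad(1\le b<B),\qquad\omega=\mu_0(u^B),$$
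and the polynomial map
$$\Xi=\big(\sigma,\ E(u^1),\dots,E(u^B),\ \kappa_1,\dots,\kappa_{B-1}\big).$$

The map $(\Xi,\tau)$ has $nd+B(n-1)+(B-1)+1=kd$ components, and its differential at $0$ is injective. Indeed, consider a vector in the kernel. By Lemma 4.4, the forms $\mu_0,\dots,\mu_{n-2}$ vanish on every $u^b$. The equations $\tau=0$ and $\kappa_b=0$ then give $\mu_{n-1}(u^b)=0$, so every $u^b$ is zero. Finally, $\sigma=0$ forces row $0$ to vanish.

Thus $(\Xi,\tau)$ is a system of analytic coordinates near $0$, and $\{\Xi=0\}$ is locally an analytic curve $z(\tau)$. Applying Lemma 4.4 to $u^1,\dots,u^B$ in turn, and using $\kappa_b=0$, we find that $\omega(z(\tau))$ has order exactly $\rho$. Since $\omega$ is Lipschitz in the new coordinates, near $0$ we have
$$|\omega(z)|\le C\big(\|\Xi(z)\|+|\tau(z)|^\rho\big).\tag{7}$$

*Step 2: the penalty.* For $u^b=Z_a^h$, put
$$\hat u^b=u^b-\sigma^h=-\sum_{a'\ne a}Z_{a'}^h.$$
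The function $E_j(u^b)$ is multi-affine and involves only leaders of row $a$. The function $E_j(\hat u^b)$ involves only leaders of the other rows. It is also multi-affine, because leader $(a',s)$ enters only the $s$-th coordinate of $\hat u^b$. Hence $\langle E(u^b),E(\hat u^b)\rangle$ is multi-affine. For a constant $\Lambda>0$, define
$$Q=\sum_{b=1}^B\big\langle E(u^b),E(\hat u^b)\big\rangle+\sum_{b=1}^{B-1}\kappa_b^2+\Lambda\|\sigma\|^2.$$
For $\|z\|\le1$ we have $\|E(u^b)-E(\hat u^b)\|\le C\|\sigma\|$, and so
$$\big\langle E(u^b),E(\hat u^b)\big\rangle\ge\tfrac12\|E(u^b)\|^2-\tfrac12\|E(u^b)-E(\hat u^b)\|^2\ge\tfrac12\|E(u^b)\|^2-C\|\sigma\|^2.$$
Fix $\Lambda$ so large that $Q\ge\frac12\|\Xi\|^2$ for $\|z\|\le1$. On the curve, $Q=0$.

Let $q_0=\eta\,\omega^2-Q$. By (7), we can fix $\eta>0$ so small that, near $0$,
$$q_0(z)\le C\|z\|^{2\rho},\qquad q_0(z(\tau))=\eta\,\omega(z(\tau))^2\ge c\,\tau^{2\rho}.\tag{8}$$

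*Step 3: removing the squares.* The polynomial $q_0$ is the sum of a multi-affine polynomial and a quadratic form. Let $p=\sum_iz_i\in\mathbb R^d$. In the quadratic form, replace each monomial $z_i^hz_i^{h'}$ whose two factors belong to the same leader by
$$z_i^h\big(z_i^{h'}-p^{h'}\big)=-z_i^h\sum_{i'\ne i}z_{i'}^{h'}.$$
This turns $q_0$ into a multi-affine polynomial $q$ with $|q-q_0|\le C\|z\|\,\|p\|$. Define $d+1=m-1$ multi-affine functions by
$$g_h=q+p^h\quad(1\le h\le d),\qquad g_{d+1}=q-\sum_{h=1}^dp^h.$$
The $d+1$ terms added to $q$ have sum zero, so the least of them is at most $-\frac1d\max_h|p^h|$. Consequently, near $0$,
$$G\le q_0+C\|z\|\,\|p\|-c\|p\|\le q_0\le C\|z\|^{2\rho}.\tag{9}$$
On the curve we have $\sigma=0$, hence $p=0$, and (8) gives
$$G(z(\tau))=q_0(z(\tau))\ge c\,\tau^{2\rho}.\tag{10}$$

*Step 4: mixed strategies.* Each analytic function $z_i^h(\tau)$ either vanishes identically or has constant sign for small $\tau>0$. Substitute $z_i^h=\pm x_{i,h}$, choosing the signs so that the curve has nonnegative $x$-coordinates. For small $\tau>0$ it then lies in $(\Delta_d)^k$ and satisfies $|\boldsymbol x|\le C\tau$. Inequalities (9) and (10) are (O₁) and (O₂) with $\nu=2\rho$. □

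We can now state the main result.

**Theorem 4.6.** *For all $k\ge1$ and $m\ge2$,*
$$k^{m-1}\le\theta(k,m)\le k^{(k+1)(m-2)+1}.$$
*In particular, $\theta(1,m)=1$ and $\theta(k,2)=k$. Moreover, there is an absolute constant $k_0$ such that, for all $k\ge k_0$ and $m\ge3$,*
$$\Big(\frac{k}{8\ln k}\Big)^{k(m-2)}\le\theta(k,m)\le(3k)^{k(m-2)}.\tag{11}$$
*Hence $\ln\theta(k,m)=(1+o(1))(m-2)\,k\ln k$ as $k\to\infty$, uniformly in $m\ge3$. The lower bounds already hold for finite games in which all leaders have the same linear payoff.*

**Proof.** The first pair of inequalities follows from Example 4.3, Proposition 4.2 and Theorem 3.3. For $m\ge3$ we have $(k+1)(m-2)+1\le(k+2)(m-2)$. Together with $k^2\le3^k$, this gives the upper bound in (11).

For the lower bound, take $\ell=\lceil\ln k\rceil$ and $n=\lfloor k/(\ell+1)\rfloor$. Then
$$n\sim\frac{k}{\ln k},\qquad n\ln k\le k,\qquad n\ell\ge k-n-\ell.$$
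Using $n!\ge(n/e)^n$, we get for large $k$
$$\ell\ln(n!)\ge k\ln\frac ne-(n+\ell)\ln k\ge k\Big(\ln\frac{k}{\ln k}-2-o(1)\Big)\ge k\ln\frac{k}{8\ln k},$$
because $\ln8>2$. These estimates do not involve $m$. Theorem 4.5 and Proposition 4.2 give $\theta(k,m)\ge2(n!)^{\ell(m-2)}$, and (11) follows. □

Slow convergence of the potential does not by itself imply that some leader has much to gain by deviating alone. In the worst case, however, the regret behaves in the same way. Let $\theta_{\mathscr R}(k,m)$ be defined as in Definition 2.3, with $v(\varepsilon)-v$ replaced by the supremum of $\mathscr R$ over the $\varepsilon$-pessimistic solutions.

**Corollary 4.7.** *We have $\theta_{\mathscr R}(k,2)=k$, and $\ln\theta_{\mathscr R}(k,m)=(1+o(1))(m-2)\,k\ln k$ as $k\to\infty$, uniformly in $m\ge3$.*

**Proof.** By (1), $\theta_{\mathscr R}\le\theta$. For $m=2$, apply the last part of Proposition 4.2 to $g=x_1\cdots x_k$.

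For $m\ge3$, let $g'$ be a system of order $\nu'$ given by Theorem 4.5 for $k-1$ leaders. Add a leader with $H_k=[0,1]$ and put $g=x_kg'$. Then $g$ has order $\nu'+1$ and satisfies the additional assumption of Proposition 4.2, so $\theta_{\mathscr R}(k,m)\ge\nu'+1$. The estimate in the proof of Theorem 4.6, with $k-1$ in place of $k$, completes the proof. □

**Remark 4.8.** Suppose that the follower is restricted to the vertices of $Y$, as in [4], and keep $v(\varepsilon)$ defined as an infimum. In Lemma 3.1 we then replace $Y_A$ by $\{y^a:a\in A\}$ and obtain $\mathscr P^\varepsilon(\boldsymbol x)=\varphi(\boldsymbol x)$ whenever $G(\boldsymbol x)>\varepsilon$. Proposition 3.2 gives $v(\varepsilon)-v=O(\varepsilon^{1/N})$ for polyhedral games. In $\Gamma(g)$, with $g$ of order $\nu$ and $\varepsilon$ small,
$$v(\varepsilon)=\inf\{|\boldsymbol x|:G(\boldsymbol x)>\varepsilon\}\asymp\varepsilon^{1/\nu}.$$
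The bounds of Theorem 4.6 therefore hold for pure replies as well, with the exponent written $1/\theta$ instead of $1/(\theta+1)$. □

By Theorem 3.3, a single leader has error $O(\sqrt\varepsilon)$ on any compact convex set. The last result shows that for two leaders no rate holds in this generality.

**Proposition 4.9.** *Let $\phi$ be an increasing homeomorphism of $[0,1]$. There is a game of type $(2,2)$, with compact convex sets $H_1=H_2\subset\mathbb R^2$ and a common linear payoff for the leaders, such that $v(\varepsilon)-v\ge\phi(\varepsilon)$ for all $\varepsilon\in(0,1]$.*

**Proof.** Define $\psi$ on $[0,1]$ by $\psi(0)=\psi'(0)=0$ and $\psi''=\phi^{-1}$. Then $\psi$ is increasing, $0<2\psi(t)\le\phi^{-1}(t)$ for $t>0$, and $a\mapsto a^2-\psi(a)$ is convex and nonnegative. Put
$$H_i=\{(a_i,b_i):0\le a_i\le1,\ a_i^2-\psi(a_i)\le b_i\le1\},\qquad G=2a_1a_2-b_1-b_2.$$
Let $Y=[0,1]$, $F=yG$ and $L_1=L_2=\Pi=|\boldsymbol x|+y$. Formulas (4) remain valid.

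At the points $x_1=x_2=(a,a^2-\psi(a))$ with $a>0$, we have $G=2\psi(a)>0$. Hence $v=0$. On all of $H$,
$$G\le-(a_1-a_2)^2+\psi(a_1)+\psi(a_2).$$
If $|\boldsymbol x|\le\phi(\varepsilon)$, it follows that $G(\boldsymbol x)\le2\psi(\phi(\varepsilon))\le\varepsilon$, so $\mathscr P^\varepsilon(\boldsymbol x)\ge1\ge\phi(\varepsilon)$. Otherwise $\mathscr P^\varepsilon(\boldsymbol x)\ge|\boldsymbol x|>\phi(\varepsilon)$. Thus $v(\varepsilon)\ge\phi(\varepsilon)$. □
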